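\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Iteration counts for the PIA under small noise]{Iteration counts for the PIA under small noise:\\ a speed limit, and the sharp order on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For drift control with a uniformly concave reward, the Policy Improvement Algorithm eventually converges quadratically. We study how long it takes to reach that stage when the diffusion part of the generator is $\eps\Delta$ and $\eps$ is small.

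For discounted problems on the line, with bounded Lipschitz data and a bounded drift that can be steered either way, the worst case has order $1/(\eps\log(1/\eps))$. This many iterations suffice from every initial policy. They are needed whenever, on a fixed interval, the initial policy moves the wrong way and yet does better than standing still.

In every dimension, the improvement at a given state grows by at most a factor $O(1/\eps)$ per iteration when the initial error is bounded. This gives the same lower bound for a fixed smooth problem.

Finally, we consider undiscounted exit problems with quadratic cost, in every dimension, restarted after a constant bonus is placed on a component of the boundary. We find the exact asymptotic number of iterations and show that the iterates form a moving discontinuity.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MJ}, Maeda and Jacka studied Howard's policy improvement algorithm (PIA) for a diffusion whose drift is affine in the control and whose reward is uniformly concave in it. They obtained quadratic local convergence (QLC), in line with the interpretation of the PIA as Newton's method \cite{PB,Pu}, and they closed by asking for a rate outside the quadratic region. Inside that region the number of correct digits doubles at each step. The cost of the algorithm is therefore essentially the number of steps spent outside it.

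Global rates are now known when the noise is fixed. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} proved a geometric rate on a finite horizon. Ma, Wang and Zhang \cite{MWZ} proved a doubly exponential rate for entropy-regularized problems with a finite horizon or a large discount. Gomes, Guo, Kim, Tran and Zhang \cite{GGKTZ} proved global geometric and local quadratic convergence for viscous Hamilton--Jacobi equations. They point out that the underlying Schauder estimates are not uniform as the viscosity vanishes, and for that regime they give a conditional convergence criterion for a smoothed iteration. Semi-discrete versions of the deterministic problem are treated in \cite{TTZ,CK}. To our knowledge, the growth of the iteration count of the unmodified PIA, for fixed data and vanishing noise, has not been determined.

Small noise is where the difficulty should lie, since a deterministic control problem can have policies that are optimal only locally. A related effect is familiar in finite problems, where news of a better decision may travel by one state per iteration (see \cite{SR,BMZ}). With generator $\eps\Delta+\mu\cdot\nabla$ the natural length scale is $\eps$, which suggests about $1/\eps$ iterations.

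We show that this guess is wrong by a logarithm, and that the relevant number is
\[
\frac{1}{\eps\log(1/\eps)}.
\]
For discounted problems on the line, with bounded Lipschitz data and a bounded drift of either sign, we prove matching upper and lower bounds of this order. The lower bound holds in every dimension, as a consequence of a pointwise inequality between successive improvements. For a class of undiscounted exit problems with quadratic cost, again in every dimension, we obtain the exact constant and the scaling limit of the iterates. We do not prove the matching upper bound for general problems in two or more dimensions. There our bounds differ by the factor $\log(1/\eps)$.

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:conc} lists the questions that remain. The main proofs are in the Appendix.

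\section{Setup}\label{sec:setup}

Let $\cE$ be either $\R^n$ or a bounded connected domain in $\R^n$ with smooth boundary. The discount rate satisfies $\alpha>0$ in the first case and $\alpha\ge0$ in the second. The action space $A\subset\R^d$ is closed and convex. A \emph{policy} is a bounded, uniformly H\"older continuous map $\pi:\bar\cE\to A$. For $0<\eps<1$, the controlled process and its payoff are
\begin{gather*}
dZ_t=\mu(Z_t,\pi(Z_t))\,dt+\sqrt{2\eps}\,dB_t,\\
V^\pi(x)=E_x\Big(\int_0^\tau e^{-\alpha t}f(Z_t,\pi(Z_t))\,dt+e^{-\alpha\tau}g(Z_\tau)\Big).
\end{gather*}
Here $\tau$ is the exit time from $\cE$ and $g$ is smooth on $\partial\cE$. When $\cE=\R^n$ the last term and all boundary conditions are omitted. We take $\mu$ and $f$ to be bounded and Lipschitz on $\bar\cE\times A'$ for every bounded $A'\subset A$.

The Hamiltonian is
\[
H(x,p)=\max_{a\in A}\big(\mu(x,a)\cdot p+f(x,a)\big).
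\]
We suppose that the value function $V=\sup_\pi V^\pi$ is a $C^2$ solution, bounded and with bounded gradient, of
\begin{equation}\label{eq:HJB}
\eps\Delta V+H(x,\nabla V)-\alpha V=0\ \text{ in }\cE,\qquad V=g\ \text{ on }\partial\cE.
\end{equation}
Under the assumptions below this is classical for compact $A$. In Theorem~\ref{thm:front} it follows from the logarithmic transformation \cite{Fl}.

From an initial policy $\pi_0$, the PIA produces
\[
V_i=V^{\pi_i},\qquad \pi_{i+1}(x)=\argmax_{a\in A}\big(\mu(x,a)\cdot\nabla V_i(x)+f(x,a)\big).
\]
We say that $\pi_{i+1}$ is \emph{greedy} for $V_i$. We write $\mu_i(x)=\mu(x,\pi_i(x))$ for the drift at step $i$, and $\mu^*=\nabla_pH(x,\nabla V)$ for the optimal drift. We also set
\[
W_i=V_{i+1}-V_i,\qquad U_i=V-V_i,\qquad m_i=\sup_{\cE}U_i,\qquad \ell=\log(1/\eps).
\]

\section{Main Results}\label{sec:main}

The following two conditions are in force throughout. They are those of \cite{MJ}, except that $A$ may be constrained and $b$ may vary.

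\begin{assumption}\label{as:1}
$\mu(x,a)=\mathbf{M}a+b(x)$ for a nonzero $n\times d$ matrix $\mathbf{M}$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $\lambda>0$, the map $a\mapsto f(x,a)+\frac\lambda2|a|^2$ is concave for every $x$.
\end{assumption}

The greedy action is then unique, and $\nabla_pH$ is Lipschitz in $p$ with constant
\[
\kappa=\|\mathbf{M}\|^2/\lambda .
\]
By Schauder theory \cite{GT}, each $\pi_i$ is a policy and each $V_i$ is $C^2$ with bounded derivatives.

We first need a quadratic region whose dependence on $\eps$ is explicit. An auxiliary estimate in the supremum norm supplies one.

\begin{lemma}\label{lem:region}
Let $a_i=\kappa m_i/(2\eps)$. Then $a_{i+1}\le a_i^2/2$, and $a_{i+1}\le a_i-1/2$ if $a_i\ge1$.
\end{lemma}

Our subject is the entrance time
\[
N_\eps=\min\{i:\ m_i\le 2\eps/\kappa\},
\]
after which $a_{N_\eps+j}\le 2^{1-2^j}$. On the line we use one more condition.

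\begin{assumption}\label{as:3}
$\cE=\R$, $\alpha>0$ and $A$ is compact. For some $K\ge1$, the functions $\mu$ and $f$ are bounded by $K$ and $K$-Lipschitz in $x$. At each $x$ there is an action with $\mu\ge1/K$ and an action with $\mu\le-1/K$.
\end{assumption}

In this case put $H_0(x)=\min_pH(x,p)$. This is the best rate of reward available at $x$ with zero drift, so $H_0/\alpha$ is the payoff for standing still in the absence of noise.

\begin{theorem}\label{thm:line}
Suppose that Assumption~\ref{as:3} holds.

\textup{(i)} There is $\eps_0>0$, depending only on $K$, $\kappa$ and $\alpha$, such that for $\eps\le\eps_0$ and every initial policy,
\begin{equation}\label{eq:step}
m_{i+1}\le m_i-\frac{\eps\log(1/\eps)}{50\kappa}\qquad\text{whenever } m_i\ge\ell^{-2}.
\end{equation}
Consequently
\begin{equation}\label{eq:upper}
N_\eps\le\frac{50\kappa\,m_0}{\eps\log(1/\eps)}+\frac{\kappa}{\eps\log^2(1/\eps)}+2,\qquad\text{where } m_0\le 2K/\alpha .
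\end{equation}

\textup{(ii)} Let $I$ be a compact interval of positive length and let $0<\delta\le1$. There are $c,\eps_1>0$, depending only on $K,\kappa,\alpha,\delta$ and $|I|$, with the following property. If $\eps\le\eps_1$ and
\begin{equation}\label{eq:wrong}
\mu_0\le-\delta,\qquad \mu^*\ge0,\qquad \alpha V_0\ge H_0+\delta\qquad\text{on } I,
\end{equation}
then $m_i\ge c$ for every $i\le c/(\eps\log(1/\eps))$.

In particular, if \eqref{eq:wrong} holds for all small $\eps$, then $N_\eps\asymp 1/(\eps\log(1/\eps))$.
\end{theorem}

\begin{remark}
The logarithm can be understood as follows. Where a policy sends neighbouring states in opposite directions, its payoff may jump by an amount of order one across a layer of width $\eps$. At distance $s$ the layer contributes about $\eps^{-1}e^{-cs/\eps}$ to the gradient. This reverses the policy up to a distance of order $\eps\log(1/\eps)$, and the layer then forms again there. The work in part (i) is to exclude every slower configuration. The estimate is asymptotic, and we have not optimized $50$ or $\eps_0$.
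\end{remark}

The next result is a speed limit that holds in every dimension.

\begin{theorem}\label{thm:limit}
Let $\Lambda=2+2\kappa m_0/\eps$. Then
\begin{equation}\label{eq:limit}
W_i(x)\le\Lambda\,W_{i-1}(x)\qquad\text{for all } x\in\cE,\ i\ge1 .
\end{equation}
Suppose moreover that $\pi_0$ is greedy for a function $\bar V$, bounded together with its first two derivatives and of class $C^2$, such that $\eps\Delta\bar V+H(x,\nabla\bar V)-\alpha\bar V\ge0$ in $\cE$ and $\bar V\le g$ on $\partial\cE$. Then \eqref{eq:limit} also holds for $i=0$, with $W_{-1}=V_0-\bar V$, and
\begin{equation}\label{eq:warm}
0\le V_i-\bar V\le 2\Lambda^i\,(V_0-\bar V).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:fixed}
For each $n$ there are a discounted problem on $\R^n$, with smooth bounded data and compact $A$, and a smooth initial policy, all independent of $\eps$, such that for small $\eps$
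\[
V(0)-V_i(0)\ge\frac12\qquad\text{for all } i\le\frac{1}{9n\,\eps\log(1/\eps)}.
\]
\end{corollary}

\begin{remark}
Inequality \eqref{eq:warm} applies to any warm start after an increase in the rewards. One takes for $\bar V$ the old value function and for $\pi_0$ the old optimal policy. Suppose that $m_0$ is bounded and that, from $x$, the old policy collects only $e^{-S/\eps}$ of the increase. Then a gain of order one at $x$ takes at least $(S-o(1))/(\eps\ell)$ iterations.
\end{remark}

Our last theorem shows that this bound is attained, with its constant.

\begin{theorem}\label{thm:front}
Let $\cE\subset\R^n$ be bounded, and let $\partial\cE$ be the union of two disjoint nonempty closed sets $\Gamma_0$ and $\Gamma_1$. Let
\[
\alpha=0,\qquad A=\R^n,\qquad \mu=a+b(x),\qquad f=f_0(x)-\tfrac12|a|^2,\qquad f_0\le0 .
\]
Let $\bar V$ be the value function for boundary data $\bar g$. Fix $\theta>0$, and run the PIA for $g=\bar g+\theta\mathbf 1_{\Gamma_1}$ from $\pi_0=\nabla\bar V$. For $t>0$ put $i(t)=\lfloor t/(\eps\ell)\rfloor$. Then, as $\eps\to0$,
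\begin{equation}\label{eq:exact}
N_\eps\sim\frac{\theta}{2\eps\log(1/\eps)}\qquad\text{and}\qquad m_{i(t)}\to(\theta-2t)^+ .
\end{equation}
Further, let $h(x)$ be the probability under $\pi_0$ of leaving through $\Gamma_1$. At any $x$ where $-\eps\log h(x)$ has a finite limit $S(x)$, we have $V(x)-\bar V(x)\to(\theta-2S(x))^+$ and
\begin{equation}\label{eq:cutoff}
V_{i(t)}(x)-\bar V(x)\longrightarrow
\begin{cases}0,& t<S(x),\\ (\theta-2S(x))^+,& t>S(x).\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
The function $S$ is the large deviation rate \cite{FW} for reaching the bonus. By \eqref{eq:cutoff}, the algorithm crosses its level sets at unit speed. The iterates are asymptotically optimal behind the front and asymptotically unchanged ahead of it. So a small change between iterations at the state of interest is not evidence of convergence there.
\end{remark}

Corollary~\ref{cor:fixed} is proved in the next section, and the other statements in the Appendix.

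\section{Examples}\label{sec:ex}

\subsection*{A local optimum}
Take $\cE=\R^n$, $\alpha=1$, $A=\{|a|\le1\}$ and $\mu=a$. Let $\chi$ be smooth, concave and nondecreasing, with $\chi(s)=s$ for $s\le1/8$ and $\chi$ constant for $s\ge1/2$. The function $u(x)=-\chi(|x|^2/2)$ satisfies $|\nabla u|\le1$ and $\Delta u\ge-n$. On the ball $O=\{|x|\le1/2\}$ we have $\nabla u=-x$ and $\Delta u=-n$. Set
\[
f=u-\tfrac12|\nabla u|^2+\varphi-\tfrac12|a|^2,\qquad \pi_0=\nabla u .
\]
Here $\varphi\ge0$ is smooth, radial and compactly supported, vanishes on $O$, and equals a large constant on $1\le|x|\le3$. Comparison with a constant policy of unit length shows that this constant can be chosen, independently of $\eps$, so that $V\ge1$ on $O$.

The policy $\pi_0$ is greedy for $\bar V=u-n\eps$, and
\[
\eps\Delta\bar V+H(x,\nabla\bar V)-\bar V=\eps(\Delta u+n)+\varphi\ge0,
\]
with equality on $O$. Hence $V_0-\bar V$ is bounded uniformly in $\eps$ and is annihilated on $O$ by $\eps\Delta-x\cdot\nabla-1$. The function $\exp\{(|x|^2-1/4)/(2n\eps)\}$ is a supersolution for this operator, so $V_0(0)-\bar V(0)\le Ce^{-1/(8n\eps)}$. Now \eqref{eq:warm} gives
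\[
V_i(0)\le C(C/\eps)^i\,e^{-1/(8n\eps)},
\]
which proves Corollary~\ref{cor:fixed}.

For $n=1$ and $\eps\le1/64$, this problem satisfies \eqref{eq:wrong} with $I=[1/4,1/2]$ and $\delta=1/64$. Indeed, on $I$ we have $\mu_0=-x$ and $V_0-H_0\ge x^2/2-\eps$. Also $V'(0)=0$ by symmetry, and $\eps V''=V-H_0\ge1$ at every zero of $V'$ in $O$. Thus $V'\ge0$, and so $\mu^*\ge0$, on $I$.

\subsection*{A linear value function}
In Theorem~\ref{thm:front} take $\cE=(0,1)$, $\Gamma_1=\{1\}$, $b=-1$, $f_0=0$, $\bar g=0$ and $\theta=2$. Then $\pi_0\equiv0$, and \eqref{eq:HJB} reads
\[
\eps V''-V'+\tfrac12(V')^2=0,\qquad V(0)=0,\quad V(1)=2 .
\]
The solution is $V(x)=2x$ for every $\eps$. Here $h(x)=(e^{x/\eps}-1)/(e^{1/\eps}-1)$, so $S(x)=1-x$. Thus $V_{i(t)}(x)$ tends to $2x$ for $x>1-t$ and to $0$ for $x<1-t$.

For finite $\eps$, \eqref{eq:warm} gives $V_i(1/2)\le4(2+4/\eps)^ie^{-1/(2\eps)}$. Table~\ref{tab} compares the resulting bound with the limit law. Its entries are evaluations of these formulae, not simulations.

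\begin{table}[ht]
\caption{Iterations needed for $V_i(1/2)$ to reach $1\%$ of $V(1/2)=1$.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$\eps$ & Lower bound from \eqref{eq:warm} & Asymptotic value $1/(2\eps\ell)$\\
\hline
$10^{-2}$ & 8 & 11\\
$10^{-3}$ & 60 & 72\\
$10^{-4}$ & 472 & 543\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

Under small noise, QLC can be preceded by a long phase in which the policy is corrected along a moving front. Under Assumption~\ref{as:3} the worst-case length of that phase has order $1/(\eps\log(1/\eps))$, and in the setting of Theorem~\ref{thm:front} its asymptotic length is known exactly. Two questions remain.
\begin{itemize}
\item[1.] Does an upper bound of this order hold for smooth discounted problems in every dimension? Corollary~\ref{cor:fixed} and Lemma~\ref{lem:region} place the worst case between $c/(\eps\ell)$ and $C/\eps$.
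\item[2.] Does \eqref{eq:upper} hold for unbounded actions, and can $50$ be replaced by $1/2+o(1)$, as \eqref{eq:exact} suggests?
\end{itemize}

\appendix

\section{Proofs of Lemma~\ref{lem:region} and Theorem~\ref{thm:limit}}

Put $\cL_i=\eps\Delta+\mu_i\cdot\nabla-\alpha$, so that $\cL_iV_i+f(x,\pi_i)=0$. The maximum principle holds for $\cL_i$, among bounded functions, on every open subset of $\cE$. Define the residual
\[
R_i=\eps\Delta V_i+H(x,\nabla V_i)-\alpha V_i\ge0 .
\]
We have $\mu_{i+1}=\nabla_pH(x,\nabla V_i)$ and
\[
0\le H(x,p')-H(x,p)-\nabla_pH(x,p)\cdot(p'-p)\le\tfrac\kappa2|p'-p|^2 .
\]
Subtracting the equations for $V$, $V_{i+1}$ and $V_i$ therefore gives
\begin{align}
\cL_{i+1}W_i&=-R_i,\label{eq:W}\\
0\ge\cL_{i+1}U_{i+1}&\ge-\tfrac\kappa2|\nabla U_i|^2,\label{eq:U}\\
R_i&\ge\alpha U_i-\eps\Delta U_i-\mu^*\cdot\nabla U_i,\label{eq:Rlow}\\
R_i&\le\tfrac\kappa2|\nabla W_{i-1}|^2\qquad(i\ge1).\label{eq:Rup}
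\end{align}
In particular $V_i\le V_{i+1}\le V$.

Both proofs use an exponential change of unknown, a standard device for equations with quadratic gradient terms (see for example \cite{Ko}). They rest on the formula
\begin{equation}\label{eq:chain}
\cL_{i+1}\psi(v)=\psi'(v)\cL_{i+1}v+\eps\psi''(v)|\nabla v|^2+\alpha\big(v\psi'(v)-\psi(v)\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:region}]
Let $\psi(s)=(2\eps/\kappa)e^{-a_i}(e^{\kappa s/(2\eps)}-1)$. On $[0,m_i]$ it is convex, with $\psi(0)=0$, $0\le\psi'\le1$ and $\eps\psi''=\kappa\psi'/2$. Since $U_i=W_i+U_{i+1}$, relations \eqref{eq:W}, \eqref{eq:U} and \eqref{eq:chain} give $\cL_{i+1}\psi(U_i)\ge-R_i$. Hence $W_i\ge\psi(U_i)$, and so $U_{i+1}\le m_i-\psi(m_i)$. This says that $a_{i+1}\le a_i-1+e^{-a_i}$, which implies both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $W=W_{i-1}$. Where $W\ge\eps/\kappa$, we have $W_i\le m_0\le\Lambda W$. On the open set $\{W<\eps/\kappa\}$ we use
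\[
\psi(s)=\frac{\Lambda\eps}{\kappa}\big(1-e^{-\kappa s/\eps}\big)-\frac s2 .
\]
On $[0,\eps/\kappa]$ this function is concave, and it is increasing because $\Lambda\ge2$. It also satisfies
\[
\psi(0)=0,\qquad\psi(\eps/\kappa)\ge m_0,\qquad\kappa\psi'+\eps\psi''=-\kappa/2 .
\]
By \eqref{eq:W},
\[
\cL_{i+1}W=-R_{i-1}+(\mu_{i+1}-\mu_i)\cdot\nabla W\le\kappa|\nabla W|^2 .
\]
So \eqref{eq:chain} and \eqref{eq:Rup} give $\cL_{i+1}\psi(W)\le-\frac\kappa2|\nabla W|^2\le\cL_{i+1}W_i$. At a boundary point of the set, either $W_i=0$ or $W=\eps/\kappa$, and in both cases $W_i\le\psi(W)$. The maximum principle yields $W_i\le\psi(W)\le\Lambda W$.

For the second part put $V_{-1}=\bar V$. Then $R_{-1}\ge0$ and \eqref{eq:W} holds for $i=-1$, so $W_{-1}\ge0$. Also \eqref{eq:Rup} holds for $i=0$, so the argument above applies to $i=0$. Summing the geometric series gives \eqref{eq:warm}.
\end{proof}

\section{Proof of Theorem~\ref{thm:line}}

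Here $c$ and $C$ denote positive constants depending only on $K,\kappa,\alpha$ (and on $\delta,|I|$ in part (ii)), and $\eps$ is small in terms of these. Assumption~\ref{as:3} gives $|V_i|,|V|\le K/\alpha$, $|H_p|\le K$ and
\begin{gather*}
|p|/K-K\le H(x,p)\le K(1+|p|),\\
|H(x,p)-H(x',p)|\le K(1+|p|)|x-x'| .
\end{gather*}
So the minimizers of $H(x,\cdot)$ are bounded by $C$, and $H_0$ is $C$-Lipschitz.

We also have $|V'|\le C$. Indeed, \eqref{eq:HJB} shows that $V''<0$ wherever $|V'|>2K^2$. A value of $V'$ above $2K^2$ would persist to the left, and a value below $-2K^2$ would persist to the right. Either would make $V$ unbounded.

\subsection*{Part (i)}
The bound \eqref{eq:upper} follows from \eqref{eq:step}, used until $m_i<\ell^{-2}$, and from Lemma~\ref{lem:region}, used thereafter. To prove \eqref{eq:step}, put $\gamma=1/50$ and suppose that
\[
m_i\ge\ell^{-2}\qquad\text{and}\qquad m_{i+1}>m_i-\gamma\eps\ell/\kappa .
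\]

\medskip\noindent\emph{Step 1: a point of nearly maximal error.}
By maximizing $U_{i+1}(x)-s\sqrt{1+x^2}$ for small $s>0$, we find $x_0$ with
\[
U_{i+1}(x_0)>m_i-\gamma\eps\ell/\kappa,\qquad |U_{i+1}'(x_0)|\le\eps,\qquad U_{i+1}''(x_0)\le1 .
\]
Then $W_i(x_0)\le\gamma\eps\ell/\kappa$, and $U_i\le U_i(x_0)+\gamma\eps\ell/\kappa$ everywhere. By \eqref{eq:U},
\[
\tfrac\kappa2U_i'(x_0)^2\ge\alpha U_{i+1}(x_0)-C\eps\ge c\ell^{-2}.
\]
Since $W_i'=U_i'-U_{i+1}'$, it follows that $|W_i'(x_0)|\ge c/\ell$.

In particular $W_i\not\equiv0$, so $W_i>0$ by the strong maximum principle. By \eqref{eq:W}, the ratio $z=\eps W_i'/W_i$ satisfies $\eps z'\le-z^2+K|z|+1$. If $|z|$ exceeded $K+1$ anywhere, $z$ would blow up at a finite distance to the left or right. Therefore
\begin{equation}\label{eq:harnack}
\eps|W_i'|\le(K+1)W_i\qquad\text{on }\R .
\end{equation}

Now put $x=x_0+\eps y$, regard all functions as functions of $y$, and let a dot denote $d/dy$. Set
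\begin{gather*}
\omega=W_i/\eps,\qquad \eta=(U_i-U_i(x_0))/\eps,\qquad p=V_i',\qquad q=\dot\eta=V'-p,\\
\mu=\mu_{i+1},\qquad r=R_i,\qquad k=H(x,p)-\alpha V_i .
\end{gather*}
The relations above become
\begin{gather}
\ddot\omega+\mu\dot\omega=\alpha\eps\omega-r,\qquad \dot p=r-k,\qquad r\ge\alpha U_i-\dot q-\mu^*q,\label{eq:resc}\\
\eta\le\gamma\ell/\kappa,\qquad |\dot\omega(0)|\ge c/\ell,\qquad \omega(0)+|\dot\omega(0)|+|q(0)|+|k(0)|\le C\ell .\label{eq:init}
\end{gather}
We put $D=\eps^{-1/8}$ and $\nu=D^{-3}$, and separate two cases according to the advantage of standing still at $x_0$. In each case we may reflect about $x_0$, as this preserves the hypotheses.

\medskip\noindent\emph{Step 2: the case $H_0(x_0)-\alpha V_i(x_0)>\nu$.}
By reflection, assume $\dot\omega(0)\le-c/\ell$. Put
\[
T=\eps^{-1/2},\qquad \rho(y)=\ell^{-3}\Big(1-\frac{y}{2T}\Big),\qquad \zeta=\dot\omega+\rho k .
\]
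By \eqref{eq:init}, $\zeta(0)<0$. Let $Y$ be the largest number in $[0,T]$ such that $\zeta\le0$ on $[0,Y]$ and $\int_0^Y|p|\le T$.

On $[0,Y]$, both $x$ and $V_i$ stay within $\eps T$ of their initial values. So $k\ge\nu-C\eps T\ge\nu/2$ there. Together with $k\ge|p|/K-2K$, this gives
\begin{equation}\label{eq:k}
k\ge c\nu(1+|p|)\qquad\text{on }[0,Y].
\end{equation}
In particular $\omega$ decreases on $[0,Y]$, so $\omega\le C\ell$ there.

The function $k$ is locally Lipschitz, with $\dot k\le\mu(r-k)+C\eps(1+|p|)$ almost everywhere. Using \eqref{eq:resc}, \eqref{eq:k} and $\rho K\le1$, we obtain on $[0,Y]$
\begin{align*}
\dot\zeta+\mu\zeta&\le\alpha\eps\omega-(1-\rho\mu)r+\dot\rho k+C\eps(1+|p|)\\
&\le\big(C\eps\ell-c\ell^{-3}\eps^{7/8}\big)(1+|p|)\le0 .
\end{align*}
Hence $\zeta(Y)<0$. By maximality, either $Y=T$ or $\int_0^Y|p|=T$. Since $\omega(Y)\ge0$,
\[
\omega(0)\ge\int_0^Y\rho k\ge c\ell^{-3}\nu T=c\ell^{-3}\eps^{-1/8}.
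\]
This contradicts \eqref{eq:init}.

For the rest of the proof we may therefore assume that $H_0(x_0)-\alpha V_i(x_0)\le\nu$.

\medskip\noindent\emph{Step 3: the drifts cannot turn back on $[0,D]$.}
Let $p_0$ minimize $H(x_0,\cdot)$. By reflection, assume $V'(x_0)\ge p_0$. Consider the line $\underline p(y)=p_0-2\nu y$, which stays within $2D^{-2}$ of $p_0$ on $[0,D]$. Because $V$ is Lipschitz and $\eta\le C\ell$, we have $V\ge V_i\ge V_i(x_0)-C\eps D$ on this interval. Since $\eps D=D^{-7}$, it follows that
\begin{equation}\label{eq:line}
H(x,\underline p)-H_0(x)\le CD^{-4},\qquad H(x,\underline p)-\alpha V\le H(x,\underline p)-\alpha V_i<2\nu .
\end{equation}

By the second inequality and $\dot p\ge-k$, the function $p$ has a strictly larger derivative than $\underline p$ wherever the two meet. The same is true of $V'$, by \eqref{eq:HJB}. So $V'\ge\underline p$ on $[0,D]$, and $\{p<\underline p\}$ is an initial subinterval of $[0,D]$, possibly empty.

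A convex function with $\kappa$-Lipschitz derivative satisfies $H_p^2\le2\kappa(H-H_0)$. The first inequality in \eqref{eq:line} therefore gives $|H_p(x,\underline p)|\le1/D$. As $H_p$ is nondecreasing in $p$, we get $\mu^*\ge-1/D$ on $[0,D]$, and $\mu\ge-1/D$ where $p\ge\underline p$.

On the initial subinterval we have $q>0$ and $\mu\ge\mu^*-\kappa q$. The integral of $\kappa q$ over that subinterval is at most $\gamma\ell$, by \eqref{eq:init}. Altogether, for $0\le y\le z\le D$,
\begin{equation}\label{eq:scale}
\exp\Big(-\int_y^z\mu^*\Big)\le3,\qquad \exp\Big(-\int_y^z\mu\Big)\le3\eps^{-\gamma}.
\end{equation}

\medskip\noindent\emph{Step 4: the residual is large.}
We claim that
\begin{equation}\label{eq:mass}
\int_0^Yr\ge c\ell^{-2}\sqrt Y-C\ell\qquad\text{for }1\le Y\le D .
\end{equation}
For $0<Y\le D$, let $G(y)=\int_y^Y\exp(-\int_y^z\mu^*)\,dz$. Then $\dot G=\mu^*G-1$, $G(Y)=0$ and $0\le G\le3D$. Multiply the last relation in \eqref{eq:resc} by $G$ and integrate by parts. This gives
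\begin{equation}\label{eq:parts}
\int_0^YrG\ge\alpha\int_0^YU_iG+q(0)G(0)-\eta(Y).
\end{equation}

Suppose first that $U_i<m_i/2$ at some $Y'\in(0,Y]$. Then $-\eta(Y')\ge m_i/(4\eps)$. Applying \eqref{eq:parts} with $Y'$ in place of $Y$ gives $\int_0^Yr\ge c\ell^{-2}D^7-C\ell$, which implies \eqref{eq:mass}.

Suppose instead that $U_i\ge m_i/2$ on $[0,Y]$, and let $\bar G=\max G$. Since $\dot G\ge-4$ and $G(Y)=0$, we have $\int_0^YG\ge\bar G^2/8$. Since $G(y)\ge e^{-K}\min(1,Y-y)$, we also have $\int_0^YG\ge cY$ and $\bar G\ge c$. Taking the geometric mean of the two lower bounds gives $\int_0^YG\ge c\bar G\sqrt Y$. Dividing \eqref{eq:parts} by $\bar G$ now yields \eqref{eq:mass}.

\medskip\noindent\emph{Step 5: the residual is small.}
Let $M(y)=\exp\int_0^y\mu$ and $\Omega=\max_{[0,D]}\omega$. Solving the first equation in \eqref{eq:resc} for $\dot\omega$ and using \eqref{eq:scale}, we get
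\[
\dot\omega(y)\le\xi(y)+3\alpha\eps^{1-\gamma}D\,\Omega,\qquad
\xi(y)=\frac{1}{M(y)}\Big(\dot\omega(0)-\int_0^yMr\Big).
\]
Here $M\ge\eps^\gamma/3$, so $\xi\le C\ell\eps^{-\gamma}$. By \eqref{eq:mass}, $\xi(y)\le0$ once $y\ge C\ell^6\eps^{-2\gamma}$. Hence
\[
\int_0^D(\dot\omega)^+\le C\ell^7\eps^{-3\gamma}+3\alpha\eps^{1-\gamma}D^2\,\Omega .
\]
We have $\Omega\le\omega(0)+\int_0^D(\dot\omega)^+$, and $\eps^{1-\gamma}D^2\to0$, so the last term can be absorbed. Since $\omega\ge0$, we also have $\int_0^D|\dot\omega|\le\omega(0)+2\int_0^D(\dot\omega)^+$. Thus
\[
\Omega+\int_0^D|\dot\omega|\le C\ell^7\eps^{-3\gamma}.
\]
Finally, integrate the first equation in \eqref{eq:resc} and use \eqref{eq:harnack}:
\[
\int_0^Dr\le|\dot\omega(0)|+|\dot\omega(D)|+K\int_0^D|\dot\omega|+\alpha\eps D\Omega\le C\ell^7\eps^{-3/50}.
\]
By \eqref{eq:mass}, the left side is at least $c\ell^{-2}\eps^{-1/16}$. Since $3/50<1/16$, this is impossible for small $\eps$, and \eqref{eq:step} follows.

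\subsection*{Part (ii)}
We first note that $|V_i'|\le C/\eps$. Indeed, every interval of length $\eps$ contains a point where this holds, and Gronwall's inequality applies because $\eps|V_i''|\le K|V_i'|+2K$.

Let $s(x)$ be the least $p$ with $H(x,p)\le H_0(x)+\delta/2$. Both $s(x)$ and the minimizers of $H(x,\cdot)$ are bounded by $C$. So, by convexity, $H_p(x,s(x))\le-c_1$ for a constant $c_1\in(0,\delta]$. Write $I=[x_1,x_2]$ and $d_\eps=2\eps\ell/c_1$. We show by induction that
\begin{equation}\label{eq:stuck}
\mu_i\le-c_1\qquad\text{on }[x_1,\,x_2-i\,d_\eps].
\end{equation}

This holds for $i=0$. Assume it for $i$, and fix $x\in[x_1,x_2-(i+1)d_\eps]$. For $z\in[x,x+d_\eps]$, hypothesis \eqref{eq:wrong} gives
\[
\mu_i(z)s(x)+f(z,\pi_i(z))-\alpha V_i(z)\le H(z,s(x))-\alpha V_0(z)\le-\delta/2+Cd_\eps\le-\delta/4 .
\]
By the equation for $V_i$, the function $\zeta(z)=V_i'(z)-s(x)+\delta/(4K)$ then satisfies $\eps\zeta'+\mu_i\zeta\ge0$ on this interval. Therefore
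\[
\zeta(x)\le|\zeta(x+d_\eps)|\,e^{-c_1d_\eps/\eps}\le C\eps .
\]
It follows that $V_i'(x)\le s(x)$, and so $\mu_{i+1}(x)\le-c_1$. This proves \eqref{eq:stuck}.

Now let $(i+1)d_\eps\le|I|/2$. On the left half of $I$ we have
\[
H_p(x,V')-H_p(x,V_i')=\mu^*-\mu_{i+1}\ge c_1,
\]
so $U_i'\ge c_1/\kappa$ there. As $U_i\ge0$, we conclude that $m_i\ge c_1|I|/(2\kappa)$. \qed

\section{Proof of Theorem~\ref{thm:front}}

Here $\kappa=1$. Put $J=\theta/(2\eps)$, so that $\log J\sim\ell$. The constants $c$ and $C$ are now absolute, and $J$ is large.

\medskip\noindent\emph{Step 1: reduction to one variable.}
The function $h$ solves $\cL_0h=0$ with boundary values $\mathbf 1_{\Gamma_1}$, and it maps $\bar\cE$ onto $[0,1]$. The differences $v_i=V_i-\bar V$ satisfy $v_0=\theta h$ and
\[
\cL_0v_{i+1}+\nabla v_i\cdot\nabla v_{i+1}=\tfrac12|\nabla v_i|^2 .
\]
By substitution and uniqueness, $v_i=2\eps F_i(h)$, where $F_{-1}=0$ and, on $[0,1]$,
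\begin{equation}\label{eq:F}
F_{i+1}''+2F_i'F_{i+1}'=(F_i')^2,\qquad F_{i+1}(0)=0,\quad F_{i+1}(1)=J .
\end{equation}
In the same way $V-\bar V=2\eps F_\infty(h)$, where $F_\infty(z)=\log(1-z+e^Jz)$. Thus the $F_i$ increase with $i$, and $a_i=\sup(F_\infty-F_i)$.

Let $A_i=F_i'(0)\ge J$. Theorem~\ref{thm:limit} applies with $\Lambda\le2+4J$. It gives $F_{i+1}\le(1+\Lambda)F_i$, and hence
\begin{equation}\label{eq:Fup}
F_i(z)\le(5J)^{i+1}z,\qquad A_i\le A_{i+1}\le5JA_i .
\end{equation}

\medskip\noindent\emph{Step 2: bounds on the slope.}
Fix $0\le i\le J$, and write $F=F_i$ and $y=e^F$. By \eqref{eq:F},
\[
r:=F''+(F')^2=(F_i'-F_{i-1}')^2\ge0 .
\]
So $y$ is convex and strictly increasing, and
\begin{equation}\label{eq:Flow}
F_i(z)\ge\log(1+A_iz).
\end{equation}
Equation \eqref{eq:F} can be written $(y^2F_{i+1}')'=(y')^2$, and $\int_0^z(y')^2\le y(z)y'(z)$. Therefore
\[
F_{i+1}'(z)\le F_i'(z)+\frac{A_{i+1}}{(1+A_iz)^2}.
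\]
Starting from $F_0'=J$ and using \eqref{eq:Fup}, we obtain
\begin{equation}\label{eq:slope}
F_i'\le(i+1)A_i,\qquad zF_i'(z)\le J+\tfrac54Ji\le J^3 .
\end{equation}

Let $s(\phi)$ be the value of $y'$ at the point $z$ where $F(z)=\phi$. The function $s$ is nondecreasing on $[0,J]$. For $\phi\ge1$, convexity and \eqref{eq:slope} give
\begin{equation}\label{eq:s}
\frac{e^\phi}{2z}\le s(\phi)\le\frac{J^3e^\phi}{z}.
\end{equation}
In particular $s(\phi+1)\le J^4s(\phi)$ for $1\le\phi\le J-1$.

\medskip\noindent\emph{Step 3: a lower bound for the improvement.}
The increment $w=F_{i+1}-F_i$ solves $(y^2w')'=-ry^2$ and vanishes at $0$ and $1$. Define
\[
\Sigma(z)=\int_0^zy^{-2},\qquad k(z)=y(z)^2\int_z^1y^{-2},\qquad Q(z)=\int_z^1rk .
\]
Green's formula gives $w'(0)=Q(0)/\Sigma(1)$ and $w(z)\ge Q(z)\Sigma(z)/\Sigma(1)$. By \eqref{eq:Flow}, $\Sigma(1)\le1/A_i$. Also $\Sigma(z)=\int_0^{F(z)}e^{-\phi}s(\phi)^{-1}d\phi$ with $1/s$ nonincreasing, so $\Sigma(z)/\Sigma(1)\ge1-e^{-F(z)}$. Thus
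\begin{equation}\label{eq:gain}
A_{i+1}\ge A_iQ(0),\qquad\text{and}\qquad w(z)\ge\tfrac12Q(z)\ \text{ if }F(z)\ge1 .
\end{equation}

To estimate $Q$, put $u=F'k$. At the point where $F=\phi$,
\[
u=\int_\phi^Je^{\phi-\phi'}\frac{s(\phi)}{s(\phi')}\,d\phi'\in[0,1].
\]
Differentiating $u=F'k$ in $z$ gives $u'=rk-(1-u)F'$. Hence
\[
Q(z)\ge\int_{F(z)}^J(1-u)\,d\phi-1 .
\]
For $X\ge1$ we have $1-1/X\ge\log X/(1+\log X)$. So for $1\le\phi\le J-1$,
\[
1-u\ge\frac1e\Big(1-\frac{s(\phi)}{s(\phi+1)}\Big)\ge\frac{c}{\log J}\log\frac{s(\phi+1)}{s(\phi)} .
\]
Suppose that $1\le F(z)\le J-1$. The integral of the last logarithm over $[F(z),J-1]$ telescopes, and is at least $\log s(J-1)-\log s(F(z)+1)$. By \eqref{eq:s}, it follows that
\begin{equation}\label{eq:Q}
Q(z)\ge\frac{c}{\log J}\big(J+\log z-F_i(z)\big)-C\qquad\text{whenever }F_i(z)\ge1 .
\end{equation}
For $F_i(z)>J-1$ this is trivial, as $Q\ge0$.

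\medskip\noindent\emph{Step 4: the iteration count.}
Let $d_i=J-\log A_i$, which is nonincreasing in $i$. By \eqref{eq:slope}, the point where $F_i=1$ is at least $1/((i+1)A_i)$. Applying \eqref{eq:Q} at this point, and then \eqref{eq:gain}, we get
\[
A_{i+1}\ge A_i\Big(\frac{c\,d_i}{\log J}-C\Big).
\]
So $d_i$ falls by at least $(1-o(1))\log J$ at each step for as long as $d_i\ge J/\log^2J$. By \eqref{eq:Flow}, uniformly for $i\le J$,
\begin{equation}\label{eq:d}
a_i\le d_i^+\le\max\big\{J-(1-o(1))\,i\log J,\ J/\log^2J\big\}.
\end{equation}
In the other direction, taking $z=(5J)^{-i-1}$ in \eqref{eq:Fup} gives
\[
a_i\ge J-1-(i+1)\log(5J).
\]
Once $a_i\le J/\log^2J$, Lemma~\ref{lem:region} gives $a_i\le1$ within $2J/\log^2J+1$ further steps. These bounds prove both statements in \eqref{eq:exact}.

\medskip\noindent\emph{Step 5: the front.}
Let $z=h(x)$ and $S=S(x)$. The limit of $V-\bar V$ is read off from $F_\infty$. If $t<S$, then $F_{i(t)}(z)\to0$ by \eqref{eq:Fup}. If $S\ge\theta/2$, then \eqref{eq:cutoff} follows from $0\le F_i\le F_\infty$.

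It remains to treat $S<\min(t,\theta/2)$. Choose $t_1$ strictly between these two numbers. By \eqref{eq:d}, $A_{i(t_1)}z\to\infty$, so \eqref{eq:Flow} gives $F_i(z)\ge1$ for all $i\ge i(t_1)$. By \eqref{eq:gain} and \eqref{eq:Q}, the quantity $X_i=J+\log z-F_i(z)\le J$ satisfies
\[
X_{i+1}\le\Big(1-\frac{c}{\log J}\Big)X_i+C\qquad\text{for } i(t_1)\le i<i(t).
\]
Since $i(t)-i(t_1)\ge\log^3J$ for small $\eps$, we obtain $X_{i(t)}\le C\log J$. Together with $F_i\le F_\infty$, this gives $2\eps F_{i(t)}(z)\to\theta-2S$. \qed

\end{document}
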